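# A Short Proof of the Error Bound for Feature Selection on Data Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Features in a high-dimensional data stream can be ranked by running ridge regression on a small matrix sketch. The main theorem of Huang *et al.* (CIKM 2015) bounds the distance between the resulting feature weights and those computed offline. Its proof uses an eigenvector perturbation result, and it assumes distinct eigenvalues and a large sketch. We give a short, self-contained proof that compares no eigenvectors, needs neither assumption, and removes one of the two terms of the bound. The proof also shows that the stated bound does not tend to zero as the sketch grows. We therefore add a second short argument, which gives a bound that does.

## 1. INTRODUCTION

A streaming algorithm for feature selection discards most of its input, so it is natural to ask how far its output is from that of an algorithm that keeps everything. Huang *et al.* [5] study this question for their algorithm StreamFeatWeight, which is built on Liberty's *Frequent Directions* sketch [7]. Their main result [5, Theorem 3.1] bounds $\|\mathbf w-\tilde{\mathbf w}\|$, where $\mathbf w$ and $\tilde{\mathbf w}$ are the offline and streaming feature weights.

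Their proof splits the error into a singular vector part and a singular value part. The first is controlled by a theorem imported from Huang and Kasiviswanathan [4], and the second by an estimate for a rescaled covariance error. Both steps involve two data-dependent factors, $\Gamma_a$ and $\Gamma_b$.

**Our Techniques.** We look at the product $\Gamma_a\Gamma_b$. The denominator in $\Gamma_b$ is one of the summands in the numerator of $\Gamma_a$. Cancelling it shows that the claimed bound is already at least $(\|\mathbf w\|^2+\|\tilde{\mathbf w}\|^2)^{1/2}$. Since feature weights are nonnegative, the theorem follows. Our results are these:

(a) We prove the theorem of [5] with its exact constants, without its second term, and without its conditions on the eigenvalue gaps and the sketch size (Theorem 3.3). Apart from the spectral theorem, the only result we quote is the monotonicity of eigenvalues. The whole proof is in Sections 3.2 and 3.3.

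(b) We show that $\Gamma_a\Gamma_b$ grows at least linearly with the sketch size, although [5] treats it as typically constant (Section 3.4).

(c) We prove a bound free of $\Gamma_a$ and $\Gamma_b$ that needs gaps only among the leading eigenvalues (Theorem 3.4). It gives the approximation guarantee that [5] aimed for, and is not needed for (a).

## 2. PRELIMINARIES

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb I$ for the identity. For symmetric matrices, $S\preceq S'$ means that $S'-S$ is positive semidefinite. Eigenvalues are listed in non-increasing order, and eigenvectors are orthonormal. A best rank-$k$ approximation of $Z$ is denoted by $Z_{(k)}$.

We use the following standard consequence of the min–max principle.

**Theorem 2.1 (Monotonicity [3, Section 4.3]).** *If $S\preceq S'$, then for every $i$ the $i$th eigenvalue of $S$ is at most the $i$th eigenvalue of $S'$.*

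## 3. FEATURE WEIGHTS ON STREAMS

### 3.1 Problem Formulation

Fix a time $t$, and let $Y=[Y_1|\dots|Y_t]$ collect the batches $Y_s\in\mathbf R^{m\times n_s}$ seen so far. Fix a rank $k$ and a sketch size $\ell$ with $1\le k<\ell$ and $k\le\operatorname{rank}(Y)$.

The sketch starts from $B_0=0$. At step $s$, the algorithm diagonalizes

$$B_{s-1}B_{s-1}^\top+Y_sY_s^\top=\sum_{i=1}^m\nu_i\,\mathbf z_i\mathbf z_i^\top \tag{1}$$

and takes $B_s\in\mathbf R^{m\times\ell}$ to have columns $\sqrt{\nu_i-\nu_\ell}\,\mathbf z_i$ for $i\le \ell$. (If $\ell>m$, then $\nu_\ell=0$ and the extra columns are zero.) Put $B=B_t$, and write

$$YY^\top=\sum_{h=1}^m\lambda_h\mathbf u_h\mathbf u_h^\top,\qquad BB^\top=\sum_{h=1}^m\mu_h\mathbf v_h\mathbf v_h^\top .$$

In the notation of [5], $\lambda_h=\sigma_{t_h}^2$ and $\mu_h=\breve\sigma_{t_h}^2$.

Let $\alpha\ge0$ be the regularization parameter, with $\mu_k+\alpha>0$. The offline and streaming ridge solutions have columns

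$$\mathbf x_h=\frac{\sqrt{\lambda_h}}{\lambda_h+\alpha}\,\mathbf u_h,\qquad \tilde{\mathbf x}_h=\frac{\sqrt{\mu_h}}{\mu_h+\alpha}\,\mathbf v_h\qquad(h\le k).$$

The algorithms GenFeatWeight (with $p=2$) and StreamFeatWeight of [5] give feature $i$ the respective weights

$$w_i=\max_{h\le k}|(\mathbf x_h)_i|,\qquad \tilde w_i=\max_{h\le k}|(\tilde{\mathbf x}_h)_i| .$$

Define

$$T=\|Y-Y_{(k)}\|_F^2=\sum_{h>k}\lambda_h,\qquad \Delta=\frac{T}{\ell-k},\qquad \kappa^2=\frac{\lambda_1}{\lambda_k},\qquad L=\min_{i\ne j}|\lambda_i-\lambda_j| .$$

In terms of eigenvalues, the factors in [5, equations (7) and (8)] are

$$\Gamma_a=\frac{\sum_{h\le k}(\kappa^2\lambda_h-\mu_h)}{\sum_{h\le k}(\lambda_h-\mu_h)},\qquad \Gamma_b=1+\frac{2\lambda_1}{\kappa^2\lambda_1-\mu_1}. \tag{2}$$

Statements involving them presuppose nonzero denominators. The remark after Theorem 3.3 covers the other case.

**The Target Statement.** Theorem 3.1 of [5] asserts that if $L>0$ and

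$$\ell=\Omega\!\left(\frac{\sqrt m\,\kappa^2\lambda_1\Gamma_a\Gamma_b\,kT}{L^2}\right), \tag{3}$$

then

$$\|\mathbf w-\tilde{\mathbf w}\|\le\frac{k\sqrt{\Delta\,\Gamma_a\Gamma_b}}{\mu_k+\alpha}+\frac{\sqrt{\lambda_k}}{\lambda_k+\alpha}\cdot\frac{\sqrt2\,L}{\sqrt{L+8\kappa^2\lambda_1\sqrt[4]{L^2+16\kappa^4\lambda_1^2}}}. \tag{4}$$

In [5, Proposition 3.4] the fourth root stands outside the square root. The second term of (4) is nonnegative in either form, and we use nothing else about it.

### 3.2 Matrix Sketching

We begin with the covariance guarantee for *Frequent Directions*. The lemma and its trace argument are known [1, 2], and Liberty [8] gave the short covariance form for batches. We include the proof for completeness.

**Lemma 3.1.** *The matrix $E=YY^\top-BB^\top$ satisfies $0\preceq E\preceq\Delta\mathbb I$. Consequently, $0\le\lambda_h-\mu_h\le\Delta$ for every $h$.*

*Proof.* Step $s$ removes $E_s=\sum_i\min(\nu_i,\nu_\ell)\,\mathbf z_i\mathbf z_i^\top$ from the matrix (1). This matrix satisfies $E_s\succeq0$ and $\ell\|E_s\|=\ell\nu_\ell\le\operatorname{tr}E_s$. By telescoping, $E=\sum_sE_s$. Hence $E\succeq0$ and

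$$\ell\|E\|\le\operatorname{tr}E=\sum_{h=1}^m\mathbf u_h^\top E\mathbf u_h\le k\|E\|+\sum_{h>k}\lambda_h,$$

where the terms with $h>k$ are bounded using $E\preceq YY^\top$. Thus $\|E\|\le\Delta$. The last claim is Theorem 2.1 applied to $YY^\top-\Delta\mathbb I\preceq BB^\top\preceq YY^\top$. ∎

### 3.3 Theoretical Comparison

**Bounding $\Gamma_a\Gamma_b$.** The next observation replaces the perturbation analysis.

**Proposition 3.2.** $\;k\Delta\,\Gamma_a\Gamma_b\ge2\lambda_1$.

*Proof.* Let $g=\kappa^2\lambda_1-\mu_1$. By Lemma 3.1 and $\kappa\ge1$, the numerator of $\Gamma_a$ is a sum of nonnegative terms, the first of which is $g>0$. By the same lemma, the denominator of $\Gamma_a$ lies in $(0,k\Delta]$. So $k\Delta\,\Gamma_a\ge g$. Multiply this by $\Gamma_b\ge2\lambda_1/g$. ∎

**Combining the Bounds.** It remains to estimate the lengths of the two weight vectors.

**Theorem 3.3.** *For every sketch size $\ell>k$, and with no assumption on $L$,*

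$$\|\mathbf w-\tilde{\mathbf w}\|\le\frac{k\sqrt{\Delta\,\Gamma_a\Gamma_b}}{\mu_k+\alpha}=\frac{k\,\|Y-Y_{(k)}\|_F}{\mu_k+\alpha}\sqrt{\frac{\Gamma_a\Gamma_b}{\ell-k}}.$$

*In particular, Theorem 3.1 of [5] holds, whatever the constant in (3).*

*Proof.* For $h\le k$ we have $\mu_k\le\mu_h\le\lambda_h\le\lambda_1$. So both $\mathbf x_h$ and $\tilde{\mathbf x}_h$ have norm at most $\sqrt{\lambda_1}/(\mu_k+\alpha)$. The weights are nonnegative, and a maximum of squares is at most their sum. Therefore

$$\|\mathbf w-\tilde{\mathbf w}\|^2\le\|\mathbf w\|^2+\|\tilde{\mathbf w}\|^2\le\sum_{h\le k}\left(\|\mathbf x_h\|^2+\|\tilde{\mathbf x}_h\|^2\right)\le\frac{2k\lambda_1}{(\mu_k+\alpha)^2}\le\frac{k^2\Delta\,\Gamma_a\Gamma_b}{(\mu_k+\alpha)^2},$$

where the last step is Proposition 3.2. ∎

**Remark:** If a denominator in (2) vanishes, then (4) is undefined, but the assumption $L>0$ of [5] gives $\mathbf w=\tilde{\mathbf w}$. In either case $\mu_h=\lambda_h$ for all $h\le k$. (For $\Gamma_b$, note that $g=0$ forces $\mu_1=\lambda_1$ and $\kappa=1$, hence $k=1$.) By induction on $h\le k$, the vector $\mathbf v_h$ is orthogonal to $\mathbf u_1,\dots,\mathbf u_{h-1}$ and satisfies $\mathbf v_h^\top YY^\top\mathbf v_h\ge\mu_h=\lambda_h$. This forces $\mathbf v_h=\pm\mathbf u_h$.

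### 3.4 Discussion on the Strength of the Bound

The proof of the target statement is complete. It also exposes two weaknesses of that statement.

First, Proposition 3.2 says that $\Gamma_a\Gamma_b\ge2\lambda_1(\ell-k)/(kT)$. This cancels the apparent decay of (4) in $\ell$. Even the zero vector lies within the stated distance of $\mathbf w$.

Second, suppose that (3) holds with implied constant $c$. Since $\Gamma_a$ is defined, we have $\Delta>0$ and so $k<m$. Proposition 3.2 and $\lambda_1\ge(m-1)L$ then give

$$m\ge k+1\ge\frac{\ell}{\ell-k}\ge\frac{2c\sqrt m\,\kappa^2\lambda_1^2}{L^2}\ge2c\sqrt m\,(m-1)^2 .$$

So (3) cannot hold with $c\ge1$, nor with any fixed $c>0$ once $m$ is large. Theorem 3.3 does not depend on this fact, because it does not assume (3).

Both weaknesses can be removed, again starting from Lemma 3.1.

**Theorem 3.4.** *Let $k<m$ and $\gamma=\min_{h\le k}(\lambda_h-\lambda_{h+1})>0$. For every $\ell>k$,*

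$$\|\mathbf w-\tilde{\mathbf w}\|\le\frac{\sqrt3\,\|Y_{(k)}\|_F}{\mu_k+\alpha}\cdot\frac{\Delta}{\gamma}. \tag{5}$$

*In particular, if $\ell\ge k+3\lambda_1T/\gamma^2$, then*

$$\|\mathbf w-\tilde{\mathbf w}\|\le\frac{\sqrt{k\Delta}}{\mu_k+\alpha}. \tag{6}$$

*Proof.* Fix $h\le k$. The weights do not depend on the sign of $\mathbf v_h$, so assume $r=\mathbf u_h^\top\mathbf v_h\in[0,1]$. We first apply the residual argument of Davis and Kahan, in the form used in [10]. Since $BB^\top\mathbf v_h=\mu_h\mathbf v_h$,

$$(YY^\top-\lambda_h\mathbb I)\,\mathbf v_h=\big(E-(\lambda_h-\mu_h)\mathbb I\big)\,\mathbf v_h .$$

By Lemma 3.1, the matrix on the right has its eigenvalues in $[-\Delta,\Delta]$. The left side has squared norm

$$\sum_{j\ne h}(\lambda_j-\lambda_h)^2(\mathbf u_j^\top\mathbf v_h)^2\ge\gamma^2(1-r^2).$$

Hence $1-r\le1-r^2\le\Delta^2/\gamma^2$.

Now put $\sigma=\sqrt{\lambda_h}$, $\tau=\sqrt{\mu_h}$, $a=\sigma/(\sigma^2+\alpha)$ and $b=\tau/(\tau^2+\alpha)$. Since $\gamma\le\sigma^2$, we have $0\le\sigma-\tau\le\Delta/\sigma\le\sigma\Delta/\gamma$. Therefore

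$$|a-b|=\frac{(\sigma-\tau)\,|\alpha-\sigma\tau|}{(\sigma^2+\alpha)(\tau^2+\alpha)}\le\frac{\sigma\Delta}{\gamma(\mu_k+\alpha)},\qquad ab\le\frac{\sigma^2}{(\mu_k+\alpha)^2}.$$

It follows that

$$\|\mathbf x_h-\tilde{\mathbf x}_h\|^2=(a-b)^2+2ab(1-r)\le\frac{3\lambda_h\Delta^2}{\gamma^2(\mu_k+\alpha)^2}.$$

Finally, $|w_i-\tilde w_i|\le\max_{h\le k}|(\mathbf x_h-\tilde{\mathbf x}_h)_i|$, so $\|\mathbf w-\tilde{\mathbf w}\|^2\le\sum_{h\le k}\|\mathbf x_h-\tilde{\mathbf x}_h\|^2$. This proves (5). For (6), use $\|Y_{(k)}\|_F^2\le k\lambda_1$ and $3\lambda_1\Delta\le\gamma^2$. ∎

**Remark:** Theorem 3.4 covers the intended reading of [5], in which $\Gamma_a$ and $\Gamma_b$ are constants. Replace both by $1$ in (3) and (4), and let the constant in (3) be at least $6/\sqrt m$. Since $\ell-k\ge\ell/(2k)$ and $\gamma\ge L$, condition (3) then implies $\ell-k\ge3\lambda_1T/\gamma^2$. The resulting bound (6) is smaller than the first term of (4) by a factor $\sqrt k$. (If $k=m$, the sketch is exact.)

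The new condition can be met by small sketches. For example, if $\lambda_h=(k+2-h)N$ for $h\le k$ and $T\le N$, then $\ell=4k+3$ suffices in every dimension $m$.

## 4. RELATED WORK

The algorithms and the target statement are from [5], whose proof is the only earlier one we know. As described there, its singular vector estimate comes from [4], which combines a modified version of the analysis in [2] with matrix perturbation results. Its singular value estimate uses Weyl's inequality and a bound on $\|\kappa^2YY^\top-BB^\top\|$. Our proof uses neither estimate.

*Frequent Directions* was introduced by Liberty [7], and its error was bounded in terms of the tail $T$ in [1, 2]. The proof of Lemma 3.1 is a small rearrangement of those in [1, 8], and we claim no novelty for it.

One could also shorten the proof in [5] by combining the modern sketch guarantee with a standard perturbation theorem. Sharan *et al.* [9] take this approach for anomaly scores, using the theorems of Weyl and Wedin. Theorem 3.4 follows the same plan. Its eigenvector step is the one-vector case of the argument of Yu *et al.* [10], with a factor of two saved because $E\succeq0$. Theorem 3.3 avoids this step altogether.

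Shi and Phillips [6] analyze *Frequent Directions* for ordinary ridge regression, where the response is given. Here the regression targets are singular vectors, which themselves change under sketching.

## 5. CONCLUSION

The main theorem of [5] follows from a trace inequality, one cancellation in $\Gamma_a\Gamma_b$, and the nonnegativity of the weights. Its gap assumption, its sketch size condition and its second error term are all unnecessary. When the top $k+1$ eigenvalues are distinct, one further residual identity gives an error bound of order $1/(\ell-k)$.

## 6. REFERENCES

[1] M. Ghashami, E. Liberty, J. M. Phillips, and D. P. Woodruff. Frequent Directions: Simple and Deterministic Matrix Sketching. *SIAM J. Comput.*, 45(5), 2016. arXiv:1501.01711.

[2] M. Ghashami and J. M. Phillips. Relative Errors for Deterministic Low-Rank Matrix Approximations. In *SODA*, pages 707–717, 2014.

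[3] R. A. Horn and C. R. Johnson. *Matrix Analysis*, second edition. Cambridge University Press, 2013.

[4] H. Huang and S. P. Kasiviswanathan. Streaming Anomaly Detection Using Randomized Matrix Sketching. *PVLDB*, 9(3), 2015.

[5] H. Huang, S. Yoo, and S. P. Kasiviswanathan. Unsupervised Feature Selection on Data Streams. In *CIKM*, 2015. Numbering follows report BNL-108233-2015-CP.

[6] B. Shi and J. M. Phillips. A Deterministic Streaming Sketch for Ridge Regression. arXiv:2002.02013, 2020.

[7] E. Liberty. Simple and Deterministic Matrix Sketching. In *SIGKDD*, pages 581–588, 2013.

[8] E. Liberty. Even Simpler Deterministic Matrix Sketching. arXiv:2202.01780, 2022.

[9] V. Sharan, P. Gopalan, and U. Wieder. Efficient Anomaly Detection via Matrix Sketching. In *NeurIPS*, 2018. arXiv:1804.03065.

[10] Y. Yu, T. Wang, and R. J. Samworth. A Useful Variant of the Davis–Kahan Theorem for Statisticians. *Biometrika*, 102(2), 2015. arXiv:1405.0680.
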